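# Nearly instance-optimal estimation of correlation matrices from approximate pairwise correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large collections of time series are often so redundant that a few pairwise correlations determine all others. We study how many correlations must be computed for a *given* collection of $N$ series if every entry of its correlation matrix is needed up to an error $\epsilon$. In our model, the data are accessed only through pairwise correlations, each carrying an arbitrary error of at most $\delta\le\epsilon$, and only these computations are counted. The benchmark is the best algorithm that is accurate on all inputs but may be designed for the collection at hand. For bounded $\epsilon/\delta$, we give a single randomized algorithm with error $O(\epsilon)$ whose expected cost is within a factor $O(\log^2N\log(1/\epsilon))$ of the benchmark *on every collection*. We also determine the benchmark by a geometric formula, up to factors in cost and accuracy that depend only on $\epsilon/\delta$. Finally, for fixed parameters with $18\delta\le\epsilon\le\sqrt\delta$, we prove a threshold at error $\Theta(\epsilon^2/\delta)$. Above it, an overhead of $O(\log^2N)$ suffices. Below it, every algorithm has overhead $\Omega(\sqrt N)$.

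## 1 Introduction

Climate science, neuroimaging and finance all work with correlation matrices of very many time series. The number of pairs grows quadratically, but correlations constrain each other, so not all of them need to be computed. Scharwächter, Geier, Faber and Müller [20] turned this observation into the problem of *low redundancy estimation*: approximate every entry of the matrix, including the weak correlations, using as few correlation computations as the data allow.

Their algorithm COREQ groups the series around pivots and controls the error by triangular bounds. It is effective on data with strong group structure and saves nothing on some other data. This leaves open whether a collection is expensive because of the algorithm or because of the collection itself. The authors also ask how to adapt the algorithm to the structure of each input. Worst-case analysis cannot answer these questions, since ruling out one correlated pair among uncorrelated series already takes quadratically many computations.

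We therefore compare, for each correlation matrix $R$ separately, with the cost $\mathrm{OPT}(R)$ of the best algorithm for $R$. This competitor may have $R$ built in, so it only has to *verify* its input. It must, however, reach error $\epsilon$ on all inputs when each computed correlation may be off by up to $\delta$.

We make three contributions in this model.

1. Our main result is that for $\delta=\Theta(\epsilon)$, estimating an unknown matrix is almost as cheap as verifying a known one. Our algorithm CORAP (CORrelations from Anchors and Pivots) has error $O(\epsilon)$ and expected cost $O(\log^2N\log(1/\epsilon))\cdot\mathrm{OPT}(R)$ for every $R$ (Theorem 2). No assumption on rank, spectrum or group structure is needed.
2. Up to factors in cost and accuracy that depend only on $\epsilon/\delta$, $\mathrm{OPT}(R)$ is $N$ plus the largest product of two fractional pivot counts at complementary scales (Theorem 1).
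3. The dependence on the precision is unavoidable. For fixed $18\delta\le\epsilon\le\sqrt\delta$, the smallest error that allows a polylogarithmic overhead is $\Theta(\epsilon^2/\delta)$ (Theorem 3).

All proofs are included. The longer ones are in the Supplementary Material after the references.

## 2 Related work

Two lines of work reduce the cost of correlation analysis. The first makes individual correlations cheaper by transforming or sketching the raw series [8, 16]. It motivates our error parameter $\delta$, but access to raw series is outside our model and our lower bounds. The second line, to which we contribute, infers most entries from a few computed ones.

For distances, inference through the triangle inequality goes back at least to Wang and Shasha [22]. Kerber and Nigmetov [13] use it to approximate all pairs in doubling spaces. For positive semidefinite matrices, nearly tight worst-case query bounds are known for low-rank approximation in the Frobenius norm [3, 18], and randomly pivoted Cholesky controls the trace error [6]. Such aggregate guarantees allow large errors in individual entries. Greedy pivoting gives entrywise bounds in terms of the best approximating subspace when entries are exact [9], and the floating-point stability of Nyström approximation is studied in [5]. In contrast, we prove a lower bound for each individual matrix and nearly match it under entry errors that need not shrink with the size or rank of the matrix. We know of no earlier result of this kind.

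Instance optimality is due to Fagin et al. [11]. Our benchmark is a randomized certificate complexity in the sense of [1, 12]. Musco and Ramesh [17] obtain near-optimality for each sparsity pattern in the different model of matrix-vector products.

Technically, the closest work is by Blum, Har-Peled and Raichel [4]. They combine hitting sets with the perceptron [19] to select points whose convex hull approximates a dataset. Their overhead is polynomial in the inverse accuracy or grows with the dimension. Our refinement step avoids such factors. We also borrow reweighting from Clarkson [7] and online set cover [2], a covering argument from Zhang [23], a convex relaxation from Esser et al. [10], and Smolyak's telescoping sum [21].

## 3 Instance-optimal estimation

### 3.1 Preliminaries

We center and scale $N\ge2$ time series to unit vectors $x_1,\dots,x_N$, the rows of a matrix $X$. Their correlation matrix is $R=XX^\top=(\rho_{ij})$. Every positive semidefinite matrix with unit diagonal arises in this way. The *loss* of an estimate $\hat R$ is $\|\hat R-R\|_{\max}=\max_{i,j}|\hat\rho_{ij}-\rho_{ij}|$. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $z(S)=\sum_{a\in S}z_a$. The base of $\log$ is 2.

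For any vectors $\tilde x_i,\tilde x_j$, the Cauchy–Schwarz inequality gives

$$\big|\rho_{ij}-\big(\langle x_i,\tilde x_j\rangle+\langle\tilde x_i,x_j\rangle-\langle\tilde x_i,\tilde x_j\rangle\big)\big|\le\|x_i-\tilde x_i\|\,\|x_j-\tilde x_j\|.\tag{1}$$

The triangular bounds [14] are the case in which $\tilde x_i$ and $\tilde x_j$ are projections onto one pivot series. We use combinations of several pivots, with coefficients of small $\ell_1$ norm so that errors are not amplified.

### 3.2 Problem statement

Throughout, $0<\delta\le\epsilon\le\frac12$ and $\kappa=\epsilon/\delta$. All constants hidden by $O$ and $\Omega$ in the theorems and lemmas are absolute.

A *$\delta$-approximation* of $R$ is a symmetric matrix $M$ with unit diagonal and $\|M-R\|_{\max}\le\delta$. It is fixed before the algorithm makes any random choices. A *correlation computation* reads one entry of $M$, and entries may be read adaptively. All other work is free, including the solution of convex programs.

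An algorithm is *accurate* if, for every correlation matrix and every $\delta$-approximation of it, its loss is at most $\epsilon$ with probability at least $2/3$. We define

$$\mathrm{OPT}(R)=\inf_{\mathcal A\text{ accurate}}\ \mathbb E\big[\text{number of entries read by }\mathcal A\text{ on the input }M=R\big].$$

The infimum is taken separately for each $R$. The competitor may thus exploit everything about $R$, including the order of the series.

*Problem 1.* Determine $\mathrm{OPT}(R)$, and find one algorithm with loss close to $\epsilon$ and cost close to $\mathrm{OPT}(R)$ for every $R$ and every $\delta$-approximation of $R$.

### 3.3 The cost of a given collection

If a series moves by a vector $\delta u$, its correlations change by $\delta Xu$. Changes of size at most $\delta$ can be hidden in the errors, so the move may be visible at only a few other series. This suggests the following definition.

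A vector $s\in\mathbb R^N$ is a *witness* if

$$\|s-Xu\|_\infty\le1\quad\text{for some }u\text{ with }\|u\|\le\delta^{-1/2}.$$

Its *height* is $\|s\|_\infty$. For $\ell>0$, an *$\ell$-cover* is a vector $z\ge0$ with $z(\operatorname{supp}s)\ge1$ for every witness $s$ of height at least $\ell$. The *pivot number* $\tau(\ell)$ is the minimum of $\sum_az_a$ over all $\ell$-covers.

The function $\tau$ depends only on $R$ and $\delta$ and is non-increasing. Every $e_a$ is a witness, so $\tau(\ell)=N$ for $\ell\le1$.

To explain the name, suppose that every series is within $\ell\sqrt\delta$ of a combination of pivots from a set $D$, with coefficients of $\ell_1$ norm at most $\ell$. For a witness that vanishes on $D$, we have $|\langle u,x_a\rangle|\le1$ on $D$, and hence $|\langle u,x_j\rangle|\le2\ell$ for all $j$. Therefore

$$\tau(\ell')\le|D|\quad\text{for all }\ell'>2\ell+1.\tag{2}$$

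Conversely, a cover behaves like a fractional set of pivots.

**Lemma 1.** *Let $\ell\ge1$ and let $z$ be an $\ell$-cover. For every $j$ there is $\lambda_j\in\mathbb R^N$ with*

$$\|\lambda_j\|_1\le\ell,\qquad|\lambda_{ja}|\le\ell z_a\ \text{ for all }a,\qquad\|x_j-X^\top\lambda_j\|\le\ell\sqrt\delta .$$

The error in (1) is a product, so a fine description of one series can compensate for a coarse description of the other. Using both requires the correlations between the two sets of pivots. This leads to the non-increasing function

$$\Phi(t)=N+\max_{\ell\ell'\ge t}\tau(\ell)\,\tau(\ell').$$

**Theorem 1 (Cost of an instance).** *For every correlation matrix $R$,*

$$\frac1{18}\,\Phi(12\kappa)\ \le\ \mathrm{OPT}(R)\ \le\ O\big(\kappa\log(2\kappa)\big)\cdot\Phi\!\left(\frac{\kappa}{192\log(2\kappa)}\right).$$

None of the factors separating the two sides depends on $N$ or $R$. The choice $\ell'=1$ gives the cost $N\tau(\ell)$ of comparing all series with all pivots. The choice $\ell=\ell'$ gives the cost $\tau(\ell)^2$ of comparing the pivots with each other.

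## 4 CORAP

CORAP maintains an estimate of the whole matrix and repeatedly halves its loss. From the current estimate, it builds an auxiliary vector close to each series, which we call an *anchor*. The inner products with all anchors can be learned from few columns of $M$. A greedy procedure then selects pivots for the small part of the data that the anchors miss.

### 4.1 Estimation with optimality guarantees

**Theorem 2 (Instance optimality).** *For every correlation matrix $R$ and every $\delta$-approximation of $R$, CORAP has loss $O(\kappa^3\epsilon)$ with probability at least $1-N^{-2}$. Its expected number of correlation computations is*

$$O\big(\kappa^8\log^2N\,\log(1/\delta)\big)\cdot N\big(1+\tau(12\kappa)\big)\ \le\ O\big(\kappa^8\log^2N\,\log(1/\delta)\big)\cdot\mathrm{OPT}(R).$$

*In particular, for $\delta=\Theta(\epsilon)$, the loss is $O(\epsilon)$ and the overhead is $O(\log^2N\log(1/\epsilon))$.*

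The algorithm is given only $N$, $\epsilon$ and $\delta$. It has no parameter that must be tuned to the data, and it works at the same precision as its competitor.

### 4.2 A greedy pivot selection

The procedure SELECT has parameters $L\ge1$, $\nu\in[\delta,1]$ and $\sigma\in(0,1]$. It relies on the following assumption.

**(A)** There are anchors $y_1,\dots,y_N$ with $\|x_a-y_a\|\le\sigma$. For $(v_1,\dots,v_{2N})=(x_1,\dots,x_N,y_1,\dots,y_N)$, there is a symmetric matrix $G$ with $|G_{ab}-\langle v_a,v_b\rangle|\le\nu$. Its upper left $N\times N$ block is $M$, and all its other entries are known.

The *trivial anchors* $y_a=0$ satisfy (A) with $\sigma=1$. Set

$$p=7L,\qquad q=p+1,\qquad n=\lceil1/\nu\rceil,\qquad k=\ln N+(\sigma^2/\nu)\ln(2N+1).$$

We start with an empty pivot set $D$ and weights $w_a=1/N$ for $a\le N$. The columns of $G$ indexed by $A=D\cup\{N+1,\dots,2N\}$ are known at all times. For $j=1,\dots,N$, we repeat the following until $j$ is accepted.

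(i) **Fit.** Set $\alpha=0\in\mathbb R^{2N}$ and attempt $n$ updates. Before each update, compute $f=G\alpha$ on $A\cup\{j\}$, choose $a\in A$ that maximizes $|f_a|$, and put $m=|f_a|$.

- If $f_j>pm+5q^2$, the fit *fails* and we go to (ii).
- Otherwise, add $e_j-p\operatorname{sign}(f_a)e_a$ to $\alpha$.

After $n$ updates, accept $j$ and store $\mu_j=e_j-\alpha/n$.

(ii) **Reweight.** Read column $j$. Put $g=G\alpha/(m+4q)$ and $S=\{a\le N:|g_a|\ge6\}$.

- If $w(S)>2$, *abort*: read all of $M$ and return it.
- Otherwise, add each $a\in S$ to $D$ independently with probability $1-e^{-kw_a}$. Read the columns of the new pivots, and double $w_a$ for all $a\in S$.

Once all series are accepted, return

$$\hat\rho_{ij}=(G\mu_j)_i+(G\mu_i)_j-\mu_i^\top G\mu_j .$$

Each $\mu_j$ is supported on $A$, so this needs no further computations.

**Lemma 2.** *SELECT always terminates. Under (A), its loss is at most $1100L^2\nu$, and the expected number of columns that it reads is*

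$$O\big(1+\tau(L)\,(1+\sigma^2/\nu)\log^2N\big).$$

The reason is that every failed fit exposes a witness, and every cover must pay for that witness. With trivial anchors, the overhead $\sigma^2/\nu$ is polynomial in the inverse accuracy. The next step keeps it bounded.

### 4.3 Halving the loss

Suppose that we have an estimate $\tilde R$ with loss at most $\eta$. The procedure REFINE has three steps.

(i) **Anchors.** Find a correlation matrix $R^\circ$ with $\|R^\circ-\tilde R\|_{\max}\le\eta$. Then find a matrix $\Lambda$ with rows $\lambda_j$ that minimizes $W(\Lambda)=\sum_a\max_j|\Lambda_{ja}|$ subject to

$$\|\lambda_j\|_1\le L,\qquad(e_j-\lambda_j)^\top R^\circ(e_j-\lambda_j)\le9L^2\eta\qquad\text{for all }j.$$

If either program is infeasible, read all of $M$ and return it. Otherwise, the anchors are $y_j=X^\top\lambda_j$. They are never formed explicitly.

(ii) **Sampling.** Let $h=C_0L^7\log N$ for a sufficiently large absolute constant $C_0$. Read each column $a$ independently with probability $\pi_a=\min\{1,h\max_j|\Lambda_{ja}|\}$, and put

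$$P_{jb}=(\Lambda\tilde R)_{jb}+\sum_{a\text{ sampled}}\frac{\Lambda_{ja}}{\pi_a}\,(M-\tilde R)_{ab}.$$

(iii) **Pivots.** Run SELECT with $\sigma^2=17L^2\eta$, $\nu=\eta/(2200L^2)$ and

$$G=\begin{pmatrix}M&P^\top\\P&\frac12(P\Lambda^\top+\Lambda P^\top)\end{pmatrix}.$$

**Lemma 3.** *Let $4400L^4\delta\le\eta\le1/(17L^2)$, and let $\tilde R$ have loss at most $\eta$. With probability at least $1-N^{-3}$, REFINE has loss at most $\eta/2$. It reads $O(1+L^8\tau(L)\log^2N)$ columns in expectation.*

The cost does not depend on $\eta$, because only the difference $M-\tilde R$ is sampled, and this difference shrinks with $\eta$.

We can now define **CORAP**. If $\log(1/\delta)>N$, it reads and returns $M$. Otherwise, it sets $L=12\kappa$, runs SELECT with trivial anchors and $\nu_0=\max\{\delta,1/(18700L^4)\}$, and puts $\eta=1100L^2\nu_0$. While $\eta\ge4400L^4\delta$, it applies REFINE and halves $\eta$.

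*Proof of Theorem 2.* If $\log(1/\delta)>N$, the claimed cost bound is at least $N^2$ and the loss is at most $\delta$. Otherwise, by Lemma 2, the first call has loss at most $\eta$ and reads $O(1+L^4\tau(L)\log^2N)$ columns in expectation.

If $\nu_0=\delta$, no refinement takes place. If not, $\eta$ starts at $1/(17L^2)$, and there are at most $\log(1/\delta)\le N$ refinements. Lemma 3 applies to each of them as long as all earlier ones succeeded. Thus all succeed with probability at least $1-N^{-2}$, and the final loss is then below $4400L^4\delta=O(\kappa^3\epsilon)$.

No entry is read twice, so the computations after an unsuccessful refinement add at most $N^2\cdot N^{-2}$ to the expectation. A column costs at most $N$ computations, which gives the first cost bound. The second follows from Theorem 1, since

$$N+N\tau(12\kappa)=N+\tau(1)\tau(12\kappa)\le\Phi(12\kappa)\le18\,\mathrm{OPT}(R).\qquad\square$$

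### 4.4 Formal relation to equivalence classes

COREQ stores one correlation for each pair of classes in a partition. Suppose that such an estimate with $K$ classes has loss at most $\epsilon$. Since $\rho_{ii}=1$, series in the same class have correlation at least $1-2\epsilon$, and thus distance at most $2\sqrt\kappa\sqrt\delta$. By (2), $\tau(12\kappa)\le K$.

The pivot number can be much smaller than the number of classes. Take $d$ orthonormal series together with all their normalized pairwise sums, so that $N=d(d+1)/2$. Distinct series have correlation at most $1/\sqrt2$. Any partition with loss at most $0.14$ therefore consists of singletons, and COREQ computes all pairs to reach this loss. In contrast, (2) gives $\tau(12\kappa)\le d\le\sqrt{2N}$.

## 5 Limits of instance optimality

Theorem 2 gives up more accuracy as the computations become more precise. Some loss of this kind is necessary. At high precision, one correlation verifies that a series belongs to a given class, while *finding* its class may take many.

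We say that an algorithm has *loss $\epsilon'$ and overhead $r$* if, for every $R$ and every $\delta$-approximation of $R$, its loss is at most $\epsilon'$ with probability at least $2/3$ and its expected cost is at most $r\cdot\mathrm{OPT}(R)$.

**Theorem 3 (Accuracy threshold).**

(a) *There is an algorithm with loss $O(\epsilon^2/\delta)$ and overhead $O(\delta^{-1}\log^2N)$.*

(b) *There is an algorithm with loss $O(\epsilon)$ and overhead $O(\sqrt N\,\delta^{-1}\log^2N)$.*

(c) *If $\kappa\ge18$ and $N\ge9$, every algorithm with loss below $\min\{\frac12,\epsilon^2/(128\delta)\}$ has overhead $\Omega(\sqrt N)$. This holds even if the algorithm only has to work for exact inputs $M=R$.*

*In (a) and (b), the loss bounds hold with probability one.*

For fixed $18\delta\le\epsilon\le\sqrt\delta$, the best overhead therefore drops from at least order $\sqrt N$ to polylogarithmic at loss $\Theta(\epsilon^2/\delta)$. For large $\kappa$, part (b) shows that the exponent $1/2$ is exact. Taking $\delta\le\epsilon^2/64$ in (c) also shows that the error model is needed: Theorem 2 has no analogue against competitors that may rely on exact correlations.

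## 6 Conclusion and future work

When correlations are computed to a precision proportional to the tolerated error, a single algorithm is nearly optimal on every collection of time series, at the price of a constant factor in the error. Its cost is governed by a fractional pivot number, which can be far smaller than the number of equivalence classes.

Our results concern the number of correlation computations. The constants are large, and REFINE solves convex programs on $N\times N$ matrices, so matching bounds on time and memory remain to be found. It is also open whether the optimal loss $O(\epsilon^2/\delta)$ can be combined with an overhead polynomial in $\kappa$ and $\log(N/\delta)$, and whether the logarithm in the argument of $\Phi$ in Theorem 1 is needed.

## References

1. Aaronson, S.: Quantum certificate complexity. Journal of Computer and System Sciences **74**(3) (2008)
2. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. SIAM Journal on Computing **39**(2) (2009)
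3. Bakshi, A., Chepurko, N., Woodruff, D.P.: Robust and sample optimal algorithms for PSD low-rank approximation. In: FOCS (2020)
4. Blum, A., Har-Peled, S., Raichel, B.: Sparse approximation via generating point sets. In: SODA (2016)
5. Bucci, A., Nakatsukasa, Y., Park, T.: Numerical stability of the Nyström method. arXiv:2511.15583 (2025)
6. Chen, Y., Epperly, E.N., Tropp, J.A., Webber, R.J.: Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503 (2022)
7. Clarkson, K.L.: Algorithms for polytope covering and approximation. In: WADS (1993)
8. Cole, R., Shasha, D., Zhao, X.: Fast window correlations over uncooperative time series. In: KDD (2005)
9. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constructive Approximation **37** (2013)
10. Esser, E., Möller, M., Osher, S., Sapiro, G., Xin, J.: A convex model for nonnegative matrix factorization and dimensionality reduction on physical space. IEEE Transactions on Image Processing **21**(7) (2012)
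11. Fagin, R., Lotem, A., Naor, M.: Optimal aggregation algorithms for middleware. Journal of Computer and System Sciences **66**(4) (2003)
12. Grossman, T., Komargodski, I., Naor, M.: Instance complexity and unlabeled certificates in the decision tree model. In: ITCS (2020)
13. Kerber, M., Nigmetov, A.: Metric spaces with expensive distances. arXiv:1901.08805 (2019)
14. Langford, E., Schwertman, N., Owens, M.: Is the property of being positively correlated transitive? The American Statistician **55**(4) (2001)
15. Mazumdar, A., Saha, B.: Query complexity of clustering with side information. In: NIPS (2017)
16. Mueen, A., Nath, S., Liu, J.: Fast approximate correlation for massive time-series data. In: SIGMOD (2010)
17. Musco, Ch., Ramesh, I.: Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179 (2026)
18. Musco, Ca., Woodruff, D.P.: Sublinear time low-rank approximation of positive semidefinite matrices. In: FOCS (2017)
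19. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata (1962)
20. Scharwächter, E., Geier, F., Faber, L., Müller, E.: Low redundancy estimation of correlation matrices for time series using triangular bounds. In: PAKDD (2018)
21. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Doklady Akademii Nauk SSSR **148** (1963)
22. Wang, T.L., Shasha, D.: Query processing for distance metrics. In: VLDB (1990)
23. Zhang, T.: Covering number bounds of certain regularized linear function classes. Journal of Machine Learning Research **2** (2002)

## Supplementary Material

### A Proof of Lemma 1

The set $Z=\{\lambda:\|\lambda\|_1\le\ell,\ |\lambda_a|\le\ell z_a\text{ for all }a\}$ is compact, convex and contains $0$. Suppose that $x_j$ has distance greater than $\ell\sqrt\delta$ from $X^\top Z$. By separation, there is $u$ with $\|u\|=\delta^{-1/2}$ and

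$$\langle u,x_j\rangle>\ell+\langle u,X^\top\lambda\rangle\qquad\text{for all }\lambda\in Z.$$

Put $t=\langle u,x_j\rangle/\ell>1$, $c=Xu/t$ and $S=\{a:|c_a|\ge1\}$. Setting the entries of $c$ outside $S$ to zero gives a witness with support $S$. Its height is at least $c_j=\ell$, so $z(S)\ge1$.

Define $\lambda_a=\ell\operatorname{sign}(c_a)z_a/z(S)$ on $S$, and $\lambda_a=0$ elsewhere. Then $\lambda\in Z$ and $\langle u,X^\top\lambda\rangle=t\langle c,\lambda\rangle\ge t\ell=\langle u,x_j\rangle$, a contradiction. $\square$

### B Proof of Theorem 1: lower bound

Fix an accurate algorithm, and let $Q$ be its expected cost on $M=R$. Call a set $B$ of unordered pairs *critical* if there are correlation matrices $R^+,R^-$ with $\|R^+-R^-\|_{\max}>2\epsilon$ that are both within $\delta$ of $R$ outside $B$.

**Critical sets must be read.** Let $M^\pm$ equal $R^\pm$ on $B$ and $R$ elsewhere. Then $M^\pm$ is a $\delta$-approximation of $R^\pm$. With the same random choices, a run on $R$ that avoids $B$ is also a run on $M^+$ and on $M^-$. Its output has loss above $\epsilon$ for at least one of them. Hence the run on $R$ avoids $B$ with probability at most $\frac13+\frac13$, and reads from $B$ with probability at least $\frac13$.

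The pairs containing a fixed index $i$ form a critical set, as we see by replacing $x_i$ with $\pm x_j$ for some $j\ne i$. Each pair lies in two of these sets, so

$$N\le6Q.\tag{3}$$

**Two witnesses give a critical set.** Let $\ell\ell'\ge12\kappa$. Let $s=Xu+b$ and $s'=Xu'+b'$ be witnesses of heights at least $\ell$ and $\ell'$, where $\|u\|,\|u'\|\le\delta^{-1/2}$ and $\|b\|_\infty,\|b'\|_\infty\le1$. Assume that their supports $S,S'$ are disjoint. We claim that the set $B$ of pairs between $S$ and $S'$ is critical.

Since $Xuu^\top X^\top\preceq R/\delta$, we have $ss^\top\preceq2R/\delta+2bb^\top$, and likewise for $s'$. Thus

$$\pm(ss'^\top+s's^\top)\preceq ss^\top+s's'^\top\preceq4R/\delta+2(bb^\top+b'b'^\top).$$

It follows that both matrices

$$H^\pm=R+\frac\delta4\,(bb^\top+b'b'^\top)\pm\frac\delta8\,(ss'^\top+s's^\top)$$

are positive semidefinite. By disjointness, they have the same diagonal, with entries $h_a\in[1,1+\delta/2]$. Define correlation matrices by $R^\pm_{ij}=H^\pm_{ij}/\sqrt{h_ih_j}$.

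Outside $B$, the last term of $H^\pm$ vanishes. The middle term and the normalization each contribute at most $\delta/2$, so $R^\pm$ is within $\delta$ of $R$ there. For $i,j$ with $|s_i|\ge\ell$ and $|s'_j|\ge\ell'$,

$$|R^+_{ij}-R^-_{ij}|\ge\frac{\delta\ell\ell'}{4(1+\delta/2)}\ge\frac{12\epsilon}5>2\epsilon.$$

This proves the claim.

**Averaging.** Write $\tau=\tau(\ell)$ and $\tau'=\tau(\ell')$. We may assume that both are positive. There are finitely many supports, so linear programming duality gives a distribution on witnesses of height at least $\ell$ under which each index lies in the support with probability at most $1/\tau$. Draw $s$ from it, and draw $s'$ independently from the corresponding distribution for $\ell'$.

The supports intersect with probability at most $N/(\tau\tau')$. A fixed pair lies between them with probability at most $2/(\tau\tau')$. The run on $R$ is independent of both witnesses, so

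$$\frac13\Big(1-\frac N{\tau\tau'}\Big)\le\frac{2Q}{\tau\tau'}.$$

Thus $\tau\tau'\le N+6Q$. With (3), we obtain $N+\tau\tau'\le18Q$. $\square$

### C Proof of Theorem 1: upper bound

If $\kappa<96$, the argument of $\Phi$ is at most $1$, so $\Phi\ge N^2$ and we can read all of $M$. Otherwise, let $m\ge0$ be the largest integer for which $J=24(m+1)2^m$ satisfies $4J\le\kappa$. Then $m+2\le\log\kappa$, and maximality gives $2^m>\kappa/(192\log(2\kappa))$.

For $0\le k\le m$, let $z^k$ be an optimal $2^k$-cover, and let $\lambda_i^k$ be the coefficients from Lemma 1. The entries of $z^0$ all equal one, so we can choose $\lambda_i^0=e_i$. Put $r_i^k=e_i-\lambda_i^k$. On ordered pairs, define

$$\omega(a,b)=\sum_{\substack{0\le k,l\le m\\k+l\in\{m,m+1\}}}z_a^kz_b^l+\sum_{i=1}^N\sum_{k=0}^m4^{-k-1}|r^k_{ia}|\,|r^k_{ib}|.$$

Since $\|r_i^k\|_1\le2^{k+1}$, the total weight is at most $(2m+1)\Phi(2^m)$.

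**The algorithm for $R$.** Read each pair independently with probability $\min\{1,4J\omega(a,b)\}$. If every entry read is within $\delta$ of the entry of $R$, return $R$. Otherwise, read and return $M$. On $M=R$, the expected cost is at most $\kappa(2m+1)\Phi(2^m)$, as required.

**Accuracy.** Let $M$ be a $\delta$-approximation of an arbitrary correlation matrix $R'$, and let $B=\{(a,b):|M_{ab}-\rho_{ab}|>\delta\}$. Returning $M$ always has loss at most $\epsilon$. If $\omega(B)>1/(2J)$, this happens with probability at least $1-e^{-2}>2/3$. It remains to show that $\omega(B)\le1/(2J)$ implies $\|R'-R\|_{\max}\le\epsilon$.

Put $\Delta=R'-R$ and $\beta=2\delta+\|\Delta\|_{\max}/(2J)$. Outside $B$, the entries of $\Delta$ are at most $2\delta$ in absolute value. Splitting each sum into $B$ and its complement gives

$$|(\lambda_i^k)^\top\Delta\lambda_j^l|\le2^{k+l}\beta\quad\text{for }k+l\in\{m,m+1\},\qquad|(r_i^k)^\top\Delta r_i^k|\le4^{k+1}\beta.$$

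By Lemma 1, $(r_i^k)^\top Rr_i^k\le4^k\delta\le\frac12\,4^k\beta$. Hence $(r_i^k)^\top R'r_i^k\le\frac92\,4^k\beta$. The Cauchy–Schwarz inequality for $R$ and for $R'$ yields

$$|(r_i^k)^\top\Delta r_j^l|\le5\cdot2^{k+l}\beta.$$

Set $\lambda_i^{m+1}=0$. Then $e_i=\sum_{k=0}^m(\lambda_i^k-\lambda_i^{k+1})$. Using $e_j=\lambda_j^{m-k}+r_j^{m-k}$ and $r_j^0=0$, we get

$$\Delta_{ij}=\sum_{k=0}^m(\lambda_i^k-\lambda_i^{k+1})^\top\Delta\lambda_j^{m-k}+\sum_{k=0}^{m-1}(r_i^{k+1}-r_i^k)^\top\Delta r_j^{m-k}.$$

Therefore

$$\|\Delta\|_{\max}\le(2m+1+10m)\,2^{m+1}\beta\le J\beta=2J\delta+\tfrac12\|\Delta\|_{\max},$$

and so $\|\Delta\|_{\max}\le4J\delta\le\epsilon$. $\square$

### D Proof of Lemma 2

**Termination.** At a failure, $g_j>(pm+5q^2)/(m+4q)\ge p\ge7$, so $j\in S$. Unless the procedure aborts, $w_j$ is doubled. A weight is doubled only when it is at most $2$, so all weights stay at most $4$. The number of failures is therefore bounded.

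**The fit.** From now on, assume (A). Let $V=\sum_b\alpha_bv_b$. Whenever $f$ is evaluated, at most $n-1<1/\nu$ updates have been made. Thus $\|\alpha\|_1\le q/\nu$, and

$$|(G\alpha)_b-\langle V,v_b\rangle|\le q\qquad\text{for all }b.\tag{4}$$

An update adds $x_j-p\operatorname{sign}(f_a)v_a$ to $V$. This vector has norm at most $2q$, because $\|v_a\|\le2$. By (4), its inner product with $V$ is at most $f_j-pm+q^2\le6q^2$. Hence each update increases $\|V\|^2$ by at most $16q^2$.

**The loss.** When $j$ is accepted, $\|\mu_j\|_1\le p$, and $\tilde x_j=\sum_b\mu_{jb}v_b$ satisfies

$$\|x_j-\tilde x_j\|=\|V\|/n\le4q\sqrt\nu.$$

By (1) and (A), the loss is at most $16q^2\nu+(2p+p^2)\nu\le17q^2\nu\le1100L^2\nu$. After an abort, the loss is at most $\delta\le\nu$.

**Failures give witnesses.** At a failure, put $u=V/(m+4q)$. The bound on $\|V\|$ and (4) give

$$\|u\|\le\nu^{-1/2},\qquad|g_b-\langle u,v_b\rangle|\le\tfrac14\ \text{ for all }b,\qquad|\langle u,v_a\rangle|\le1\ \text{ for }a\in A.\tag{5}$$

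Let $s\in\mathbb R^N$ equal $g/7$ on $S$ and zero elsewhere. Then $\|s-Xu/7\|_\infty\le(6+\frac14)/7\le1$, and $\|u/7\|\le\delta^{-1/2}$. So $s$ is a witness with support $S$ and height at least $g_j/7>L$.

Let $z$ be an optimal $L$-cover. The potential $\sum_az_a\log(Nw_a)$ starts at zero and never exceeds $\tau(L)\log(4N)$. Each failure without an abort increases it by $z(S)\ge1$. There are thus at most $\tau(L)\log(4N)$ such failures. Given the past, each reads at most $1+kw(S)\le1+2k$ columns in expectation.

**Aborts are rare.** Put $d_a=x_a-y_a$. For a vector $u^\circ$, define

$$U(u^\circ)=\{a\le N:|\langle u^\circ,d_a\rangle|>3\}.$$

Let $\mathcal U$ be the family of these sets, where $u^\circ$ ranges over all sums of at most $\sigma^2/\nu$ vectors of the form $\pm d_a/\sigma^2$. This family does not depend on the random choices of SELECT, and $|\mathcal U|\le(2N+1)^{\sigma^2/\nu}$.

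We claim that at every failure some $U\in\mathcal U$ contains $S$ and is disjoint from $D$. Take $u$ from (5) and start with $u^\circ=0$. While some $a$ has $|\langle u-u^\circ,d_a\rangle|>1$, add $\pm d_a/\sigma^2$ to $u^\circ$, with the sign of this inner product. Each step decreases $\|u-u^\circ\|^2$ by more than $1/\sigma^2$, so there are at most $\sigma^2/\nu$ steps. At the end, $|\langle u-u^\circ,d_a\rangle|\le1$ for all $a$.

All anchors are indexed by $A$. By (5), $|\langle u,d_a\rangle|\ge6-\frac14-1>4$ for $a\in S$, and $|\langle u,d_a\rangle|\le2$ for $a\in D$. So $U(u^\circ)$ proves the claim.

For a fixed $U\in\mathcal U$, consider

$$Y=\mathbf 1[U\cap D=\emptyset]\cdot\exp\big(k\,(w(U)-|U|/N)\big).$$

A reweighting increases $w(U)$ by $w(S\cap U)$, and adds no element of $U$ to $D$ with probability $e^{-kw(S\cap U)}$. Thus $Y$ is a nonnegative martingale starting at $1$. By the maximal inequality, it reaches $e^k$ with probability at most $e^{-k}$.

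At an abort, the set from the claim has $w(U)>2$ and $U\cap D=\emptyset$, so $Y>e^k$. An abort therefore has probability at most $|\mathcal U|e^{-k}\le1/N$, and it costs at most $N$ columns. Altogether, the expected number of columns is at most $1+(1+2k)\tau(L)\log(4N)$. $\square$

### E Proof of Lemma 3

**The anchors are close and cheap.** The matrix $R$ is a feasible choice of $R^\circ$, and every choice satisfies $\|R^\circ-R\|_{\max}\le2\eta$. If $\|\lambda_j\|_1\le L$, the quadratic forms of $R$ and $R^\circ$ at $e_j-\lambda_j$ therefore differ by at most $2\eta(1+L)^2\le8L^2\eta$.

Apply Lemma 1 to an optimal $L$-cover. Since $\delta\le\eta$, the resulting coefficients are feasible, and their objective is at most $L\tau(L)$. The minimizer thus satisfies

$$W(\Lambda)\le L\tau(L),\qquad\|x_j-y_j\|^2\le9L^2\eta+8L^2\eta=\sigma^2\le1.$$

In particular, step (ii) reads at most $hW(\Lambda)=O(L^8\tau(L)\log N)$ columns in expectation.

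**The matrix $G$ is accurate.** Let $\xi_a$ indicate that column $a$ is sampled. Then

$$(P-\Lambda M)_{jb}=\sum_{a:\,0<\pi_a<1}\Big(\frac{\xi_a}{\pi_a}-1\Big)\Lambda_{ja}(M-\tilde R)_{ab}.$$

In this sum, $|\Lambda_{ja}|\le\pi_a/h$ and $|(M-\tilde R)_{ab}|\le2\eta$. The terms are independent, centered and bounded by $2\eta/h$. Their variances sum to at most $4\eta^2L/h$. For $t=\nu/(2L)=\eta/(4400L^3)$, Bernstein's inequality gives

$$\Pr\big[|(P-\Lambda M)_{jb}|>t\big]\le2\exp\Big(-\frac{ht^2}{8\eta^2L+4\eta t/3}\Big)\le2\exp\Big(-\frac{h}{10\cdot4400^2L^7}\Big)\le N^{-5}$$

if $C_0$ is large enough. With probability at least $1-N^{-3}$, no entry deviates by more than $t$. Since $\nu\ge2L^2\delta$, we then have

$$\|P-\Lambda R\|_{\max}\le t+L\delta\le\nu/L,\qquad\|P\Lambda^\top-\Lambda R\Lambda^\top\|_{\max}\le\nu.$$

The entries of $\Lambda R$ are $\langle y_j,x_b\rangle$, and those of $\Lambda R\Lambda^\top$ are $\langle y_j,y_b\rangle$. Hence (A) holds.

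**Conclusion.** Conditionally on such a sample, Lemma 2 gives loss at most $1100L^2\nu=\eta/2$. Since $\sigma^2/\nu=O(L^4)$, SELECT reads $O(1+L^4\tau(L)\log^2N)$ columns in expectation. The remaining samples add at most $N\cdot N^{-3}$ columns to the expectation. $\square$

### F Proof of Theorem 3

**Parts (a) and (b).** Run SELECT with trivial anchors and $\nu=\delta$. Its loss is at most $1100L^2\delta$, and its expected cost is $O\big(N(1+\tau(L))\,\delta^{-1}\log^2N\big)$.

For (a), take $L=12\kappa$ and use $N(1+\tau(L))\le\Phi(12\kappa)$. For (b), take $L=\sqrt{12\kappa}$ and use

$$N\tau(L)\le\tfrac12\sqrt N\big(N+\tau(L)^2\big)\le\tfrac12\sqrt N\,\Phi(12\kappa).$$

In both cases, the lower bound of Theorem 1 completes the proof.

**Part (c): the instances.** Let $K=\lfloor\sqrt N\rfloor$ and $\gamma=\min\{1,\epsilon^2/(64\delta)\}$. Give each series a label $c(i)\in\{1,\dots,K\}$, with $c(i)=i$ for $i\le K$. Set $\rho_{ij}=1$ for equal labels and $\rho_{ij}=1-\gamma$ otherwise. This is a convex combination of two correlation matrices.

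**Verification is cheap.** Read all pairs among the first $K$ series and all pairs $\{i,c(i)\}$ with $i>K$. These are at most $3N/2$ entries. If they agree with $R$, return $R$. Otherwise, read and return $M$.

Suppose that they agree, and that the true series are $x_i'$. Then $\|x_i'-x'_{c(i)}\|\le\sqrt{2\delta}$ for all $i$. For equal labels, it follows that $\langle x_i',x_j'\rangle\ge1-4\delta$.

For different labels, $d=\|x'_{c(i)}-x'_{c(j)}\|$ satisfies $|d^2-2\gamma|\le2\delta$, and $\|x_i'-x_j'\|=d+\zeta$ with $|\zeta|\le2\sqrt{2\delta}$. Therefore

$$|\langle x_i',x_j'\rangle-(1-\gamma)|\le\delta+d|\zeta|+\zeta^2/2\le9\delta+4\sqrt{\delta\gamma}\le\epsilon.$$

So this algorithm is accurate, and $\mathrm{OPT}(R)\le3N/2$ for every labeling.

**Estimation is expensive.** We use the standard argument for same-cluster queries (see, e.g., [15]). Draw the labels of all $i>K$ independently and uniformly. An estimate with loss below $\gamma/2$ determines all labels.

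Fix $i>K$, the other labels and the random choices of the algorithm. Put $t=\lfloor K/3\rfloor-1$. Consider the reference run in which every pair containing $i$ is answered by $1-\gamma$. Its first $t$ reads of such pairs test at most $t$ labels. For every other value of $c(i)$, the actual run follows the reference run until it makes a further read in row $i$. If it makes none, its output is the same for all these values and is correct for at most one of them.

Thus at most $t+1\le K/3$ values of $c(i)$ lead to a correct output with at most $t$ reads in row $i$. The algorithm succeeds with probability at least $2/3$, so with probability at least $1/3$ it makes at least $\lfloor K/3\rfloor$ reads in row $i$.

Each pair belongs to two rows. Summing over $i$, the expected cost is at least $(N-K)\lfloor K/3\rfloor/6=\Omega(N^{3/2})$. Some labeling attains this cost, and its overhead is $\Omega(\sqrt N)$. $\square$
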